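\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sD}{\mathsf D}
\newcommand{\gm}{\mathfrak m}
\newcommand{\gM}{\mathfrak M}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
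\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Eigenvectors of randomly perturbed Hatano--Nelson matrices]{A mobility edge and fractal eigenvectors for randomly perturbed Hatano--Nelson matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $N\times N$ Hatano--Nelson matrix, including its random bidiagonal version, with an i.i.d.~real potential that has a bounded and compactly supported density. We add to it $N^{-\gamma}$ times a matrix of i.i.d.~subgaussian entries, where $\gamma>1/2$. The eigenvalues accumulate on a curve, the bubble, and on real wings. The eigenvectors have been expected to be delocalized on the bubble and localized on the wings. We show that typical bubble eigenvectors, away from the real axis, occupy exactly of the order of $N/(\log N)^2$ sites, and that the expectation for the wings is false.

An eigenvector with eigenvalue $\lambda$ is spread over $N^{\sD(\lambda)+o(1)}$ sites, where $\sD=2(1-\gamma\kappa)_+/(2-\kappa)$ and $\kappa(\lambda)\in[0,1]$ is a large deviation exponent of the transfer matrices. This holds for all eigenvectors if $\gamma\ge1$, and on compact subsets of $\{\kappa<1\}$ if $\gamma<1$. Where $\gamma\kappa>1$ the eigenvectors live on $O(\log N)$ sites. If the wings are attached to the bubble, it follows that a positive fraction of the wing eigenvectors is delocalized for every $\gamma$, and that for large $\gamma$ there is a mobility edge inside the wings.
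\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Bubbles and wings}
In one dimension a random potential localizes all eigenfunctions of a Schr\"odinger operator. Hatano and Nelson \cite{HN} asked what remains of this when hopping in one direction is stronger than in the other. With periodic boundary conditions, part of the spectrum then leaves the real line and forms a closed curve, the bubble. The rest stays on real intervals, the wings. This description of the eigenvalues was established by Goldsheid and Khoruzhenko \cite{GK}, and refined on the wings in \cite{GS}. The extreme case of one-way hopping was introduced in \cite{FZ}.

With open boundary conditions the spectrum is real, but it is very unstable. In the one-way case Basak, Paquette and Zeitouni \cite{BPZ} proved that a polynomially small random perturbation brings back the bubble and the wings.

\begin{example}\label{ex}
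Let $J_N$ be the nilpotent Jordan block, let $X_1,X_2,\ldots$ be i.i.d.~uniform on $[-2,2]$, and let $E_N$ have i.i.d.~standard Gaussian entries. Set $\ell(z)=\E\log|z-X_1|$. For every $\gamma>1/2$ the eigenvalues of $J_N+\diag(X_1,\ldots,X_N)+N^{-\gamma}E_N$ accumulate on the bubble $\{\ell=0\}$ and on the wings $\{x\in\R: x_0<|x|\le2\}$. Here $x_0\approx1.48$ is the positive zero of $\ell$.
\end{example}

The eigenvectors of such matrices appear among the open problems in Basak's survey \cite{B}. The picture proposed there is that they are localized on the wings and delocalized on the bubble. In this article we determine their size, for both one-way and two-way hopping. The transition turns out not to occur where the wings meet the bubble. Its location depends on $\gamma$, so it cannot be read off from the limiting spectral distribution.

\subsection*{Rare regions and small singular values}
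We first explain the answer heuristically. Let $M_N$ be the unperturbed matrix and let $z$ be a point on a wing. Solutions of the recursion $(M_N-z)u=0$ typically grow from left to right. Occasionally the potential makes a solution grow by a factor $1/\eta$ and then decay by the same factor. We call such a stretch a \emph{trap}. A trap produces a singular value of $M_N-z$ of order at most $\eta$, and there are about $n=N\eta^{\kappa(z)}$ traps, for an exponent $\kappa(z)$ that vanishes on the bubble.

On an $n$-dimensional subspace the noise has norm about $N^{-\gamma}\sqrt n$. It should therefore mix the traps up to the scale at which $\eta=N^{-\gamma}\sqrt n$. Solving these two equations gives
\begin{equation}\label{eq:heur}
n=N^{\sD(z)},\qquad \sD(z)=\frac{2(1-\gamma\kappa(z))_+}{2-\kappa(z)}.
\end{equation}
We prove that this is the number of sites occupied by an eigenvector with eigenvalue near $z$, for all $z$ if $\gamma\ge 1$, and wherever $\kappa(z)<1$ otherwise. The traps cover a vanishing fraction of the chain, yet they can carry a positive fraction of its eigenvectors.

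\medskip
\noindent\textbf{Example \ref{ex}} (revisited)\textbf{.}
On the wings $\kappa(x)$ is the root in $(0,1)$ of
\[
(2+x)^{1-\kappa}+(2-x)^{1-\kappa}=4(1-\kappa).
\]
It increases from $0$ at $|x|=x_0$ to $1/2$ at $|x|=2$. Thus for $\gamma<2$ the wings are delocalized along their whole length. For $\gamma>2$ each wing contains exactly one mobility edge. For $\gamma=3$, the value used in the simulations of \cite{B}, the edges are at $|x|\approx1.92$, and as $N\to\infty$ about $85\%$ of the wing eigenvectors are delocalized.

\subsection*{Eigenvectors under random perturbations}
The closest earlier result is due to Basak, Vogel and Zeitouni \cite{BVZ}. For banded Toeplitz matrices and $\gamma>1$ they showed that most eigenvectors occupy of the order of $N/\log N$ sites at one end of the chain. Outlier eigenvectors of the Jordan block are treated in \cite{B}. Both works use a Grushin problem built on a bounded number of small singular values. Here that number is a power of $N$, and we argue differently.

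For random bidiagonal matrices, Trefethen, Contedini and Embree \cite{TCE} identified a region where the norm of the resolvent is unbounded but grows subexponentially. For the periodic model without noise, Silvestrov \cite{Si} argued that the logarithm of a bubble eigenvector performs a random walk, so that the eigenvector is not extended; see \cite{GF,LZZ} for recent work in physics. By contrast, the delocalization proved below is produced by the noise.

The balance that leads to \eqref{eq:heur} is the one behind the fractal phase of the Hermitian Rosenzweig--Porter model \cite{KKCA,vSW}. A general Hermitian version, which includes a mobility edge, is analyzed in \cite{CEH}. For a complex diagonal matrix with non-Hermitian noise it is argued in \cite{DK} that there is no fractal phase. The exponent $\kappa$ is the analog of the Kesten--Kozlov--Spitzer exponent for random walks in random environments \cite{KKS}, and the traps on the bubble correspond to the valleys of Sinai \cite{Sin} and Golosov \cite{Go}.

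Section \ref{sec:results} states the results. Section \ref{sec:noise} proves two estimates on the effect of the noise, which apply to general matrices. Section \ref{sec:transfer} deals with the potential. The theorems are proved in Sections \ref{sec:dim} and \ref{sec:bubble}.

\subsection{Notational conventions}
We write $[a,b]$ for an interval of integers when it refers to sites, and $[N]=[1,N]$. For a vector $v$, $\|v\|_p$ is its $\ell^p$ norm, $\|v\|=\|v\|_2$, and $v_I$ is its restriction to $I$. For matrices $\|\cdot\|$ is the operator norm, and $s_j(\cdot)$ are the ordered singular values. We put $x_+=\max\{x,0\}$.

The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may change from line to line. They do not depend on $N$, and they are uniform in $z$ in the compact set under consideration. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$, uniformly in the parameters. A polynomial number of such events may be intersected.

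\section{Random perturbations of Hatano--Nelson matrices}\label{sec:results}

Fix $t\in[0,1)$ and $\gamma>1/2$, and set $\delta=N^{-\gamma}$. The Hatano--Nelson matrix is
\[
M_N=J_N+tJ_N^*+\diag(X_1,\ldots,X_N),\qquad (M_Nv)_k=v_{k+1}+X_kv_k+tv_{k-1},
\]
where $v_0=v_{N+1}=0$. The random bidiagonal matrix is the case $t=0$. The next two assumptions are in force throughout.

\begin{assumption}[Potential]
The $X_k$ are i.i.d.~real random variables with a bounded, compactly supported density.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The $N\times N$ matrix $E_N$ is independent of the potential. Its entries are i.i.d.~copies of a fixed centered subgaussian random variable of unit variance, whose real and imaginary parts are independent.
\end{assumption}

Real entries, such as random signs, are allowed. An \emph{eigenpair} is a pair $(\lambda,v)$ with $(M_N+\delta E_N)v=\lambda v$ and $\|v\|=1$. For $\mu\in(0,1)$ we measure the size of $v$ by
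\[
|\supp_\mu(v)|=\min\{|I|:\|v_I\|^2\ge\mu\}.
\]

\begin{dfn}\label{dfn}
Let $P_n(z)=\det(z-M_n)$. For $z\in\C$ and $|s|<1$ set
\[
\ell(z)=\lim_{n\to\infty}\frac1n\E\log|P_n(z)|,\qquad \Lambda_z(s)=\lim_{n\to\infty}\frac1n\log\E|P_n(z)|^s,
\]
\[
\kappa(z)=\sup\big\{s\in[0,1):\min\{\Lambda_z(s),\Lambda_z(-s)\}\le0\big\},\qquad \sD(z)=\frac{2(1-\gamma\kappa(z))_+}{2-\kappa(z)}.
\]
\end{dfn}

Lemma \ref{lem:transfer} shows that the limits exist, that all these functions are continuous, and that $\kappa(z)=0$ exactly when $\ell(z)=0$. For $t=0$ we have $\ell(z)=\E\log|z-X_1|$ and $\Lambda_z(s)=\log\E|z-X_1|^s$.

The polynomial $P_n$ is also the characteristic polynomial of the symmetric Jacobi matrix with diagonal entries $X_k$ and off-diagonal entries $\sqrt t$. Let $\nu_0$ be the density of states of that matrix and $\Sigma=\supp\nu_0$. Then $\ell(z)=\int\log|z-x|\,d\nu_0(x)$. Off the real line this follows from the definition of $\nu_0$, and it extends to the real line by averaging over small discs. The \emph{bubble} is the compact set $\{\ell=0\}$, and the \emph{wings} are $\cW=\Sigma\cap\{\ell>0\}$.

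\subsection{Fractal dimension of eigenvectors}
Our main result says that every $\ell^p$ norm of an eigenvector is that of a flat vector on $N^{\sD(\lambda)}$ sites, up to a factor $N^{o(1)}$.

\begin{theorem}[Dimension formula]\label{thm:dim}
If $\gamma\ge1$ let $\cK=\C$. If $1/2<\gamma<1$ let $\cK$ be a compact subset of $\{\kappa<1\}$. Fix $\vep>0$. Then w.o.p.~every eigenpair with $\lambda\in\cK$ satisfies
\[
N^{\sD(\lambda)(\frac1p-\frac12)-\vep}\le\|v\|_p\le N^{\sD(\lambda)(\frac1p-\frac12)+\vep}\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

The cases $p=1$ and $p=\infty$ give $|\supp_\mu(v)|=N^{\sD(\lambda)+o(1)}$ for each $\mu\in(0,1)$. The open set $\{\kappa<1\}$ always contains the bubble. It also contains the wings if $t=0$ and $X_1$ is uniform on an interval, since then $\E|x-X_1|^{-1}=\infty$ for $x\in\Sigma$.

In the region $\gamma\kappa>1$ we have a more precise statement.

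\begin{theorem}[Localized phase]\label{thm:loc}
For every $\vep>0$ there are $c,C>0$ such that the following holds with probability $1-o(1)$. For every eigenpair with $\gamma\kappa(\lambda)\ge1+\vep$ there is a union $I$ of at most $C$ intervals, each of length at most $C\log N$, with $\|v_{[N]\setminus I}\|\le N^{-c}$.
\end{theorem}

\subsection{Eigenvalues and eigenvectors on the bubble}
On the bubble $\sD=1$. To find the logarithmic correction we first need to know how far the eigenvalues are from it. Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $M_N+\delta E_N$, and let $\mu_N$ be their empirical measure.

\begin{theorem}[Location of eigenvalues]\label{thm:ev}
\leavevmode
\begin{enumerate}
\item[(i)] The measure $\mu_N$ converges weakly, in probability, to $\nu=\frac1{2\pi}\Delta\ell_+$.
\item[(ii)] For each compact $\cK\subset\C\setminus\R$ there is $C<\infty$ such that, for all $K>0$,
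\[
\limsup_{N\to\infty}\frac1N\E\big|\{i:\lambda_i\in\cK,\ |\ell(\lambda_i)|>K/\log N\}\big|\le C/K.
\]
\end{enumerate}
\end{theorem}

For $t=0$ part (i) is known, see \cite[Theorem 1.3]{BPZ} and \cite{B}. For $t>0$ the measure $\nu$ is the one found in \cite{GK} for the periodic model. Part (ii) shows that the next theorem, with $K$ large, covers all but an arbitrarily small multiple of $N$ of the eigenvalues in $\cK$.

\begin{theorem}[Delocalization on the bubble]\label{thm:bubble}
Fix a compact $\cK\subset\C\setminus\R$, $K<\infty$ and $\mu\in(0,1)$. There is $C<\infty$ such that w.o.p.~every eigenpair with $\lambda\in\cK$ and $|\ell(\lambda)|\le K/\log N$ satisfies
\[
\frac{N}{C(\log N)^2}\le|\supp_\mu(v)|\le\frac{CN}{(\log N)^2},\qquad \|v\|_\infty\le\frac{C(\log N)^2}{\sqrt N}.
\]
\end{theorem}

These eigenvectors are thus delocalized in the sup norm, although almost all of their mass sits on a vanishing fraction of the sites.

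\subsection{The mobility edge}
Let $\kappa_\star=\sup_{\cW}\kappa$, and define
\[
\cW_{\rm ext}=\{x\in\cW:\kappa(x)<\min\{1,1/\gamma\}\},\qquad\cW_{\rm loc}=\{x\in\cW:\kappa(x)>1/\gamma\}.
\]
We say that the wings are \emph{attached to the bubble} if $\Sigma$ is an interval on which $\ell$ takes both signs, as in Example \ref{ex}.

\begin{corollary}\label{cor}
Suppose that the wings are attached to the bubble.
\begin{enumerate}
\item[(i)] We have $\nu_0(\cW_{\rm ext})>0$ for every $\gamma>1/2$. Moreover $\kappa_\star>0$, and $\nu_0(\cW_{\rm loc})>0$ if and only if $\gamma>1/\kappa_\star$.
\item[(ii)] Let $\mathcal I$ be a compact interval in $\cW_{\rm ext}$ or in $\cW_{\rm loc}$. There are $r,c>0$ such that, with probability $1-o(1)$, the rectangle $\mathcal I+{\rm i}[-r,r]$ contains $(\nu_0(\mathcal I)+o(1))N$ eigenvalues. In the first case all their eigenvectors satisfy $\|v\|_\infty\le N^{-c}$. In the second case all of them are localized as in Theorem \ref{thm:loc}.
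\end{enumerate}
\end{corollary}

\subsection*{Open problems}
When $\gamma<1$ and $\kappa(\lambda)=1$, our argument gives only the upper bound $N^{\sD(\lambda)+o(1)}$ on the size of an eigenvector. We also leave open the local eigenvalue statistics on the two sides of the mobility edge, and the width of the critical window around it.

\section{Two estimates for noisy matrices}\label{sec:noise}

In this section $A$ is a deterministic $N\times N$ matrix with $\|A\|=O(1)$, $E=E_N$, and $N$ is large. We use two standard facts. First, a net argument shows that for deterministic orthogonal projections $\Theta,\Theta'$ of ranks $k,k'$,
\begin{equation}\label{eq:norm}
\P\big(\|\Theta'E\Theta\|>C(\sqrt k+\sqrt{k'}+x)\big)\le Ce^{-x^2},\qquad x\ge0.
\end{equation}
In particular $\|E\|\le C\sqrt N$ outside an event of probability $Ce^{-N}$. The second is the Hanson--Wright inequality \cite{RV13}. If $\xi$ has independent, centered, uniformly subgaussian real coordinates, then
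\[
\P\big(|\xi^{\mathsf T}H\xi-\E\xi^{\mathsf T}H\xi|>x\big)\le2\exp\big(-c\min\{x^2/\|H\|_{\rm HS}^2,\ x/\|H\|\}\big).
\]

\subsection{Confinement}
The first estimate shows that an approximate null vector of $A+\delta E$ avoids the sites where $A$ is well invertible. In the statement these are the sites with small $w_k$.

\begin{proposition}\label{prop:conf}
Let $\eta\in[\delta,1]$ and $K,w_1,\ldots,w_N>0$. Suppose that
\begin{equation}\label{eq:hardy}
\eta^2\sum_k w_k^{-2}|v_k|^2\le K^2\big(\|Av\|^2+\eta^2\|v\|^2\big)\qquad\text{for all }v\in\C^N.
\end{equation}
Set $\Phi=\max\{1,K\sum_kw_k\}$, and suppose that $\delta\sqrt\Phi(\log N)^2\le\eta$. Then w.o.p.~every unit vector $v$ with $\|(A+\delta E)v\|\le\eta$ satisfies
\[
\sum_k w_k^{-1}|v_k|^2\le9K\qquad\text{and}\qquad\|v\|_1^2\le9\Phi.
\]
\end{proposition}

\begin{proof}
Let $W=\eta^{1/2}(A^*A+\eta^2)^{-1/4}$ and $W'=\eta^{1/2}(AA^*+\eta^2)^{-1/4}$. These matrices have the same eigenvalues, which lie in $[c\sqrt\eta,1]$. The square root is operator monotone, so \eqref{eq:hardy} gives
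\begin{equation}\label{eq:mono}
\diag(w)^{-1}\le KW^{-2},\qquad\text{and hence}\qquad \tr W^2\le\Phi.
\end{equation}
Let $\Theta_j$ and $\Theta_j'$ be the spectral projections of $W$ and $W'$ for $(2^{-j-1},2^{-j}]$. Only $O(\log N)$ of them are nonzero, and their ranks are at most $4^{j+1}\Phi$. By \eqref{eq:norm}, w.o.p.
\[
\|W'EW\|\le C\sum_{i,j}2^{-i-j}\big((2^i+2^j)\sqrt\Phi+\log N\big)\le C\sqrt\Phi\log N\le\frac{\eta}{2\delta}.
\]
Take $v$ as in the statement and put $y=\|W^{-1}v\|$. The last bound yields $\|W'Av\|\le\eta+\eta y/2$. On the other hand $A^*(W')^2A=\eta^2(W^{-2}-W^2)$, so $\|W'Av\|^2\ge\eta^2(y^2-1)$. Thus $y^2-1\le(1+y/2)^2$, which forces $y\le3$. The first claim now follows from \eqref{eq:mono}, and the second from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Spreading}
The second estimate shows that $n$ short, disjointly supported quasimodes of $A$ force \emph{every} approximate null vector of $A+\delta E$ to spread over nearly $n$ sites.

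\begin{proposition}\label{prop:spread}
There is $C_1<\infty$, depending only on the law of the noise, with the following property. Let $u_1,\ldots,u_n$ be unit vectors with disjoint supports of size at most $L$, such that $\|Au_i\|_1\le\delta\sqrt n/C_1$. Let
\[
C_1(L+\log N)\le m\le n/C_1,\qquad I\subset[N],\qquad|I|\le m/C_1.
\]
Then, with probability at least $1-e^{-m/C_1}$, every unit vector $v$ with $\|(A+\delta E)v\|\le\delta/\sqrt N$ satisfies $\|v_I\|^2\le C_1m/n$.
\end{proposition}

As in \cite{ESY,RV15}, we control coordinates of a null vector by removing the corresponding columns. For a matrix $B$ and a set $I$ of columns, let $B_I$ and $B_{I^c}$ be the submatrices formed by the columns in $I$ and outside $I$. For $\rho>0$ put
\[
Q_I=\rho^2(B_{I^c}B_{I^c}^*+\rho^2)^{-1}.
\]
Then $0<Q_I\le1$, and solving the least squares problem gives
\begin{equation}\label{eq:ridge}
\|Q_I^{1/2}B_Ix\|^2=\min_y\big(\|B_Ix+B_{I^c}y\|^2+\rho^2\|y\|^2\big).
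\end{equation}

\begin{lemma}\label{lem:col}
Let $B=A'+\delta E'$ be a rectangular matrix, where $A'$ is deterministic and the entries of $E'$ are as in Assumption \ref{ass:noise}. Fix $I$, $\rho$ and $m\ge1$, and put $\mathfrak q(x)=\|Q_I^{1/2}A'_Ix\|^2+\delta^2\|x\|^2\tr Q_I$. Outside an event of probability $C\,81^{|I|}e^{-cm}$, the condition $\tr Q_I\ge m/2$ implies
\begin{align}
\tfrac12\mathfrak q(x)\le\|Q_I^{1/2}B_Ix\|^2&\le\tfrac32\mathfrak q(x)&&\text{for all }x,\label{eq:col1}\\
\delta^2m\|v_I\|^2&\le4\big(\|Bv\|^2+\rho^2\|v\|^2\big)&&\text{for all }v.\label{eq:col2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $B_{I^c}$, write $Q=Q_I$, and assume $\tr Q\ge m/2$. Fix a unit vector $x$. The variable $\|Q^{1/2}E'_Ix\|^2$ has mean $\tr Q$. It is a nonnegative quadratic form in the real and imaginary parts of the entries, with norm at most $1$ and trace at most $2\tr Q$. By the Hanson--Wright inequality it is within $\frac18\tr Q$ of its mean, except with probability $2e^{-cm}$.

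The cross term $2\delta\,{\rm Re}\langle QA'_Ix,E'_Ix\rangle$ is centered and subgaussian, with scale at most $C\delta\|Q^{1/2}A'_Ix\|\le C\mathfrak q(x)/\sqrt{\tr Q}$. Hence
\[
\big|\|Q^{1/2}B_Ix\|^2-\mathfrak q(x)\big|\le\mathfrak q(x)/4
\]
except with probability $Ce^{-cm}$. Apply this on a $\frac14$-net of the unit sphere of the Hilbert norm $\mathfrak q^{1/2}$, with at most $81^{|I|}$ points. The norm of a Hermitian form is at most twice its maximal modulus on such a net, so \eqref{eq:col1} follows. Its lower bound and \eqref{eq:ridge} give \eqref{eq:col2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
Let $B=A+\delta E$ and $\gm(\rho)=\rho^2\tr(B^*B+\rho^2)^{-1}$. By interlacing,
\begin{equation}\label{eq:interlace}
\gm(\rho)\le\tr Q_{J}\le\gm(\rho)+|J|\qquad\text{for all }J\subset[N].
\end{equation}
Set $\rho_0=8\delta m/\sqrt n\ge\delta/\sqrt N$. We will show that $\gm(\rho_0)\ge m$. Then \eqref{eq:col2} gives $\|v_I\|^2\le8\rho_0^2/(\delta^2m)=512m/n$, as required.

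We work on the event that $\|E\|\le C\sqrt N$ and that the conclusion of Lemma \ref{lem:col} holds for each $\rho=2^j\rho_0$, $0\le j\le N$, in the following cases:
\begin{itemize}
\item the matrix $B$, with the set $I$ or any of the sets $J=\supp u_i$;
\item the matrices $(B_{J^c})^*$, where $J=\supp u_i$, with any single column.
\end{itemize}
For $C_1$ large, a union bound shows that this event has probability at least $1-e^{-m/C_1}$.

Suppose that $\gm(\rho_0)<m$. We have $\gm(2\rho)\le4\gm(\rho)$, and $\gm(\rho)\ge N/2$ for $\rho\ge\|B\|$. So one of the scales $\rho\ge\rho_0$ above satisfies $m\le\gm(\rho)<4m$. Fix this $\rho$, and let $u=u_i$ and $J=\supp u$.

The matrix $\rho^2(B_{J^c}^*B_{J^c}+\rho^2)^{-1}$ has trace $\tr Q_J-|J|\ge m/2$. This trace can only increase when a column of $(B_{J^c})^*$ is removed. Therefore \eqref{eq:col2} applies to $(B_{J^c})^*$, and for all $k\in[N]$ and $y\in\C^N$,
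\[
\delta^2m|y_k|^2\le4\big(\|B_{J^c}^*y\|^2+\rho^2\|y\|^2\big)=4\rho^2\,y^*Q_J^{-1}y.
\]
Taking $y$ to be the $k$-th column of $Q_J$ gives $Q_J(k,k)\le4\rho^2/(\delta^2m)$. By the triangle inequality,
\[
\|Q_J^{1/2}Au\|^2\le\|Au\|_1^2\max_kQ_J(k,k)\le\frac{4n\rho^2}{C_1^2m}.
\]
Also $\tr Q_J\le5m$ by \eqref{eq:interlace}. By \eqref{eq:ridge} and the upper bound in \eqref{eq:col1}, there is a vector $x$ that agrees with $u$ on $J$ and satisfies
\[
x^*(B^*B+\rho^2)x\le\rho^2+\frac{6n\rho^2}{C_1^2m}+8\delta^2m.
\]
Now $1=|u^*x|^2\le u^*(B^*B+\rho^2)^{-1}u\cdot x^*(B^*B+\rho^2)x$. Summing over the orthonormal vectors $u_1,\ldots,u_n$ we obtain
\[
n\le\gm(\rho)\Big(1+\frac{6n}{C_1^2m}+\frac{8\delta^2m}{\rho^2}\Big)\le4m+\frac{24n}{C_1^2}+\frac n2.
\]
This is impossible for $C_1$ large.
\end{proof}

\section{Transfer matrices and traps}\label{sec:transfer}

From now on $A=M_N-z$. Let $\cV=\C^2$ if $t>0$, and $\cV=\C e_1\subset\C^2$ if $t=0$. We regard
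\[
T_k=\begin{pmatrix}z-X_k&-\sqrt t\\ \sqrt t&0\end{pmatrix}
\]
as an operator on $\cV$. Put $\Pi_{[a,b]}=T_b\cdots T_a$ and $\Pi_n=\Pi_{[1,n]}$, with empty products equal to the identity. For an interval $I$ let $M_I$ be the restriction of the Hatano--Nelson matrix to $I$, and let $P_I=\det(z-M_I)$, with $P_\emptyset=1$. Then
\begin{equation}\label{eq:PiP}
\Pi_{[a,b]}e_1=(P_{[a,b]},\sqrt t\,P_{[a,b-1]})^{\mathsf T}.
\end{equation}

\subsection{Fractional moments}
We use fractional moments in the manner of Aizenman and Molchanov \cite{AM}. A multiplicativity property similar to part (i) below appears, for Green functions on trees, in \cite{AW}.

\begin{lemma}\label{lem:transfer}
The limits in Definition \ref{dfn} exist and are continuous in $(z,s)$. Let $z$ range over a compact set and fix $s_0\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\Xi$ be any of $\|\Pi_n\|$, $\|\Pi_ny\|$ and $|x^{\mathsf T}\Pi_ny|$. Uniformly in $n\ge2$, $|s|\le s_0$ and unit vectors $x,y\in\cV$,
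\[
\E\,\Xi^s\asymp e^{n\Lambda_z(s)},\qquad\E\log\Xi=n\ell(z)+O(1).
\]
\item[(ii)] For $|s|\le1/4$ we have $0\le\Lambda_z(s)-s\ell(z)\le Cs^2$. In a neighborhood of the bubble, also $\Lambda_z(s)-s\ell(z)\ge cs^2$.
\item[(iii)] Let $\sigma=-1$ if $\ell(z)\ge0$, and $\sigma=1$ otherwise. Then $\Lambda_z(-\sigma s)>0$ for all $s\in(0,1)$, while $\Lambda_z(\sigma s)$ is negative for $s\in(0,\kappa(z))$ and positive for $s\in(\kappa(z),1)$. The function $\kappa$ is continuous, and it vanishes exactly on the bubble.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $a_k=z-X_k$ we have
\[
x^{\mathsf T}T_2T_1y=x_1y_1a_1a_2+\sqrt t\,(x_2y_1a_1-x_1y_2a_2)-t(x_1y_1+x_2y_2).
\]
For unit $x,y\in\cV$ this is a nonzero polynomial in $(X_1,X_2)$, affine in each variable. By compactness its largest coefficient is bounded below in modulus. Since $X_1$ is bounded and has a bounded density, $\E|\alpha X_1+\beta|^{-s_0}\le C(|\alpha|+|\beta|)^{-s_0}$ for complex $\alpha,\beta$. Using this twice gives
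\begin{equation}\label{eq:two}
\E|x^{\mathsf T}T_2T_1y|^{-s_0}\le C.
\end{equation}
For a nonzero linear map $G$ on $\cV$, there is a unit vector $x$ such that
\begin{equation}\label{eq:sandwich}
\|G\|\,|x^{\mathsf T}T_2T_1y|\le\|GT_2T_1y\|\le\|GT_2T_1\|\le C\|G\|.
\end{equation}
Take $G=T_n\cdots T_3$ and integrate over $X_1,X_2$. This gives $\E\|\Pi_ny\|^s\asymp\E\|\Pi_{n-2}\|^s\asymp\E\|\Pi_n\|^s$. Integrating over $X_{n-1},X_n$ instead gives $\E|x^{\mathsf T}\Pi_ny|^s\asymp\E\|\Pi_{n-2}y\|^s\asymp\E\|\Pi_ny\|^s$.

Since these bounds are uniform in $y$, conditioning on $\Pi_ny$ shows that
\[
\E\|\Pi_{n+n'}\|^s\asymp\E\|\Pi_n\|^s\,\E\|\Pi_{n'}\|^s.
\]
By Fekete's lemma, $\frac1n\log\E\|\Pi_n\|^s$ converges with a uniform error $O(1/n)$. The limit is $\Lambda_z(s)$, because $P_n=e_1^{\mathsf T}\Pi_ne_1$. Each term is continuous in $(z,s)$ by uniform integrability, and so is the limit. The same argument applies to the expectations of the logarithms.

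(ii) Jensen's inequality gives $\Lambda_z(s)\ge s\ell(z)$ for all $|s|<1$. Let $n$ be a multiple of an integer $q\ge2$. By (i), the martingale $\gM_k=\E[\log\|\Pi_ne_1\|\mid X_1,\ldots,X_k]$ satisfies
\begin{equation}\label{eq:mart}
\gM_k=\log\|\Pi_ke_1\|+(n-k)\ell(z)+O(1).
\end{equation}
So its increment over $q$ steps has the form
\[
\Delta=\log\|\Pi_{[k+1,k+q]}y\|-q\ell(z)+O(1),
\]
where the unit vector $y$ depends only on the past and the $O(1)$ term is bounded independently of $q$. Given the past, $\Delta$ is centered and $e^{|\Delta|/2}$ has bounded mean. Hence the conditional mean of $e^{s\Delta}$ is at most $1+Cs^2$ for $|s|\le1/4$. It is at least $1+cs^2$ if $|\Delta|\ge1$ has conditional probability bounded below. Multiplying over the $n/q$ blocks proves (ii), once we verify this condition near each point $z_0$ of the bubble for a suitable $q$.

Let $T$ be the transfer matrix at $z_0$ with the potential equal to $x$. It has an eigenvalue of modulus one only if $z_0-x$ lies on the ellipse $\{\zeta+t/\zeta:|\zeta|=1\}$. This happens for at most two real $x$. So we may choose $x\ne z_0$ in the support of $X_1$ for which the spectral radius of $T$ differs from one. Then $|\log\|T^{q-2}\||\to\infty$ as $q\to\infty$.

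Fix a large $q$. For $z$ close to $z_0$ we have $|q\ell(z)|\le1$, and with probability bounded below $\log\|T_q\cdots T_3\|$ is within $1$ of $\log\|T^{q-2}\|$. Given this, \eqref{eq:two} and \eqref{eq:sandwich} show that $\log\|\Pi_qy\|=\log\|T^{q-2}\|+O(1)$ with probability at least $1/2$. The error is independent of $q$, so $|\Delta|\ge1$ on this event.

(iii) The function $\Lambda_z$ is convex and vanishes at $0$. If $\ell(z)=0$, then by (ii) it is positive at every $s\ne0$, and $\kappa(z)=0$. If $\ell(z)\ne0$, then $\Lambda_z(-\sigma s)\ge s|\ell(z)|$, and by (ii) $\Lambda_z(\sigma s)<0$ for small $s>0$. The claims about signs follow from convexity. These strict inequalities persist for nearby $z$, which proves that $\kappa$ is continuous.
\end{proof}

\subsection{Local weights}
Let $L\ge1$ be an integer and let $\eta\in[\delta,1]$. Call a site $k$ \emph{interior} if $L+2<k<N-L-1$. For such $k$ let $w_k\in(0,1]$ be the smallest number for which
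\[
\eta^2|v_k|^2\le w_k^2\sum_{|j-k|\le L+1}\big(|(Av)_j|^2+\eta^2|v_j|^2\big)\qquad\text{for all }v\in\C^N.
\]
At the other sites put $w_k=1$. Then \eqref{eq:hardy} holds with $K=\sqrt{2L+3}$, and $w_k$ depends only on the $X_j$ with $|j-k|\le L+1$.

Any family $\xi_k\in[0,1]$ with this local dependence splits into $2L+3$ families of independent variables. Chernoff's bound, applied to each of them, gives
\begin{equation}\label{eq:chernoff}
\sum_k\xi_k\le2\sum_k\E\xi_k+(2L+3)(\log N)^2\qquad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:weights}
Let $s\in(0,1)$ and let $\cK\subset\{\kappa>s\}$ be compact. If $L=\lceil C_2\log N\rceil$ with $C_2$ large enough, then $\E w_k^s\le C\eta^s$ for all interior $k$ and all $z\in\cK$. Consequently, w.o.p.
\begin{equation}\label{eq:sumw}
\sum_kw_k\le C\big(N\eta^s+(\log N)^3\big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:transfer}(iii), $\min\{\Lambda_z(s),\Lambda_z(-s)\}\le-c$ on $\cK$. Write $f=Av$.

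Suppose first that $\Lambda_z(s)\le-c$. The vectors $y_j=(v_j,\sqrt t\,v_{j-1})^{\mathsf T}$ satisfy $y_{j+1}=T_jy_j+f_je_1$. Iterating from $k-L$ to $k$ gives
\[
w_k\le\|\Pi_{[k-L,k-1]}\|+\eta\sum_{j=k-L}^{k-1}\|\Pi_{[j+1,k-1]}\|.
\]
As $x\mapsto x^s$ is subadditive, Lemma \ref{lem:transfer}(i) yields $\E w_k^s\le Ce^{-cL}+C\eta^s$.

Suppose next that $\Lambda_z(-s)\le-c$. Let $[a,b]=[k-L,k+L]$ and $R=(M_{[a,b]}-z)^{-1}$, which exists almost surely. Then
\[
v_k=\sum_{j=a}^bR(k,j)f_j-R(k,b)v_{b+1}-tR(k,a)v_{a-1},
\]
so $w_k\le|R(k,a)|+|R(k,b)|+\eta\sum_j|R(k,j)|$. For $i<j$, Cramer's rule gives $R(j,i)=t^{j-i}R(i,j)$ and
\[
|R(i,j)|=\Big|\frac{P_{[a,i-1]}P_{[j+1,b]}}{P_{[a,b]}}\Big|\le\frac1{|x^{\mathsf T}\Pi_{[i,j]}y|}.
\]
Here $y$ and $x^{\mathsf T}$ are the normalizations of $\Pi_{[a,i-1]}e_1$ and $e_1^{\mathsf T}\Pi_{[j+1,b]}$, which are independent of $\Pi_{[i,j]}$. Hence $\E|R(i,j)|^s\le Ce^{-c|i-j|}$ for $i\ne j$. Also $\E|R(k,k)|^s\le C$, because $1/R(k,k)-X_k$ is independent of $X_k$. We again obtain $\E w_k^s\le Ce^{-cL}+C\eta^s$.

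For $C_2$ large $e^{-cL}\le\delta\le\eta^s$. Finally $w_k\le w_k^s$, so \eqref{eq:sumw} follows from \eqref{eq:chernoff}.
\end{proof}

\subsection{Traps}
An interval $[a,b]\subset[2,N-1]$ is a \emph{trap of depth $h$} if, for some $k\in[a,b-1]$,
\[
\|\Pi_{[a,k]}e_1\|\ge e^h\max\{1,\|\Pi_{[a,b]}e_1\|\}.
\]
Given a trap, set $u_j=P_{[a,j-1]}$ for $j\in[a,b]$ and $u_j=0$ elsewhere. By \eqref{eq:PiP}, $\|u\|\ge\|\Pi_{[a,k]}e_1\|$. The vector $Au$ vanishes except at $a-1$, $b$ and $b+1$, where it equals $1$, $-P_{[a,b]}$ and $tP_{[a,b-1]}$. Therefore
\begin{equation}\label{eq:quasi}
\|Au\|_1\le3e^{-h}\|u\|.
\end{equation}

\begin{lemma}\label{lem:trap}
Let $s_+,s_-\in(0,1)$, and let $\cK$ be a compact set on which $\Lambda_z(s_+)>0$ and $\Lambda_z(-s_-)>0$. There are $c,C>0$ such that, for $z\in\cK$ and $h\ge1$, any given interval in $[2,N-1]$ of length at least $Ch$ contains a trap of depth $h$ with probability at least $ce^{-(s_++s_-)h}$.
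\end{lemma}

\begin{proof}
Let $\theta\in\{s_+,-s_-\}$. By Lemma \ref{lem:transfer}(i) there is $q$ such that $\Delta=\theta\log\|\Pi_qy\|$ satisfies $\E e^\Delta\ge5$ for all unit $y\in\cV$ and $z\in\cK$. A moment of $e^\Delta$ of order greater than one is bounded. Hence, for some $K<\infty$,
\[
\E[e^\Delta;\,1\le\Delta\le K]\ge1.
\]
Let $\Delta_i$ be the increments of $i\mapsto\theta\log\|\Pi_{iq}y\|$. Then $Z_j=\prod_{i\le j}e^{\Delta_i}\mathbf 1(1\le\Delta_i\le K)$ is a submartingale with $Z_0=1$. Stop it when $\sum_{i\le j}\Delta_i$ first reaches $|\theta|h$, or at time $\lceil h\rceil$ if that comes earlier. If the stopped value is nonzero, then the level has been reached and the value is at most $e^{|\theta|h+K}$. Thus, for every unit $y$,
\[
\P\big({\rm sgn}(\theta)\log\|\Pi_ny\|\ge h\text{ for some }n\le q\lceil h\rceil\big)\ge e^{-|\theta|h-K}.
\]
Apply this with $\theta=s_+$ and $y=e_1$. Then apply it with $\theta=-s_-$, starting from the first time at which the norm reaches $e^h$. The strong Markov property completes the proof.
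\end{proof}

\section{Proofs of the dimension formula and of localization}\label{sec:dim}

W.o.p.~all eigenvalues lie in a fixed disc. Any subset of this disc contains a $(\delta/N)$-net of itself with $O(N^{2\gamma+2})$ points. If $(\lambda,v)$ is an eigenpair with $\lambda$ in that subset, then for some net point $z$,
\begin{equation}\label{eq:net}
\|(M_N-z+\delta E_N)v\|\le\delta/N.
\end{equation}
It is therefore enough to study, for a deterministic $z$, all unit vectors that satisfy \eqref{eq:net}. We apply the results of Section \ref{sec:noise} conditionally on the potential.

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Fix $z_0\in\cK$ and $0<\vep<\gamma-1/2$. Write $\kappa_0=\kappa(z_0)$, $\sD_0=\sD(z_0)$ and $b=\gamma-\sD_0/2$. A direct computation gives
\[
\gamma-1/2\le b\le\gamma,\qquad\sD_0=(1-\kappa_0b)_+.
\]
We show that there is a closed disc around $z_0$ in which, w.o.p., all eigenpairs satisfy
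\begin{equation}\label{eq:goal}
\|v\|_1^2\le N^{\sD_0+2\vep},\qquad\|v\|_\infty^2\le N^{-\sD_0+2\vep}.
\end{equation}

\smallskip\noindent\textbf{Step I (The $\ell^1$ bound).}
If $\kappa_0=0$ then $\sD_0=1$, and there is nothing to prove. Otherwise choose $s\in(0,\kappa_0)$ with $s\ge\kappa_0-\vep/(2\gamma)$, and a disc on which $\kappa>s$. Let $\eta=N^{-b+\vep}$, so that $N\eta^s\le N^{\sD_0+3\vep/2}$. By Lemma \ref{lem:weights}, the quantity $\Phi$ of Proposition \ref{prop:conf} is at most $N^{\sD_0+7\vep/4}$ w.o.p. Then
\[
\delta\sqrt\Phi(\log N)^2\le N^{-b+7\vep/8}(\log N)^2\le\eta,
\]
and that proposition gives the first bound in \eqref{eq:goal}.

\smallskip\noindent\textbf{Step II (The $\ell^\infty$ bound).}
We may assume $\sD_0>2\vep$. Then $\kappa_0<1$: for $\gamma\ge1$ this follows from $\sD_0>0$, and for $\gamma<1$ it is our hypothesis. By Lemma \ref{lem:transfer}(iii) we can choose $s_\pm$ and a disc on which Lemma \ref{lem:trap} applies, with
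\[
(s_++s_-)(b+\vep)\le\kappa_0b+5\vep/4.
\]
Take $h=(b+\vep)\log N$, and cut $[2,N-1]$ into blocks of length of order $\log N$. Independently, each block contains a trap of depth $h$ with probability at least $cN^{\sD_0-1-5\vep/4}$. So w.o.p.~there are $n=\lceil N^{\sD_0-3\vep/2}\rceil$ disjoint traps. By \eqref{eq:quasi} they support unit vectors $u_i$ with
\[
\|Au_i\|_1\le3\delta N^{\sD_0/2-\vep}=o(\delta\sqrt n).
\]
Proposition \ref{prop:spread}, with $m=(\log N)^2$ and $I$ ranging over singletons, gives the second bound in \eqref{eq:goal}.

\smallskip
The inequality $\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{1-1/p}$ and \eqref{eq:goal} give $\|v\|_p\le N^{\sD_0(1/p-1/2)+\vep}$. The matching lower bound follows from $1\le\|v\|_p\|v\|_{p'}$, where $p'$ is the conjugate exponent. Shrink the disc so that $|\sD-\sD_0|\le\vep$ on it. Finitely many such discs cover the part of $\cK$ where eigenvalues can lie, which proves the theorem with $2\vep$ in place of $\vep$.
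\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
We may assume $\gamma\ge1+\vep$, as otherwise the statement is empty. Put
\[
s=\frac{1+\vep/2}{\gamma},\qquad b=\frac{1+\vep/3}{s}<\gamma,\qquad\eta=N^{-b}.
\]
Lemma \ref{lem:weights} applies on compact subsets of $\{\gamma\kappa\ge1+\vep\}$. Since $N\eta^s\le1$, it gives $\Phi\le(\log N)^4$ w.o.p. So Proposition \ref{prop:conf} applies at every net point.

Call a site \emph{bad} if $w_k>N^{-\vep/6}$. By that proposition, a unit vector satisfying \eqref{eq:net} has squared norm at most $9\sqrt{2L+3}\,N^{-\vep/6}$ outside the bad sites.

By Markov's inequality an interior site is bad with probability at most $CN^{-1-\vep/6}$. By independence, the probability that there are $j$ bad interior sites at mutual distances greater than $2L+2$ is at most $(CN^{-\vep/6})^j$. Fix $j$ so large that this is $o(N^{-2\gamma-2})$. Then, with probability $1-o(1)$, at every net point the bad sites are covered by $j+2$ intervals of length $O(L)=O(\log N)$.
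\end{proof}

\section{Proofs for the bubble and the mobility edge}\label{sec:bubble}

\subsection{Reduction to a bidiagonal matrix}
In this section $z$ lies in a compact subset of $\C\setminus\R$. By symmetry we take $\im z>0$. The ratios $r_k=P_k/P_{k-1}$ satisfy $r_1=z-X_1$ and $r_k=z-X_k-t/r_{k-1}$. Thus
\begin{equation}\label{eq:imr}
\im r_k=\im z+t|r_{k-1}|^{-2}\im r_{k-1},\qquad \im z\le\im r_k\le|r_k|\le C.
\end{equation}
We have $-A=\mathsf L\mathsf U$, where $\mathsf U=\diag(r_1,\ldots,r_N)-J_N$ and $\mathsf L$ is lower bidiagonal with unit diagonal and $\mathsf L(k+1,k)=-t/r_k$. By \eqref{eq:imr}, $\prod_{i=j}^{k-1}t|r_i|^{-2}\le\im r_k/\im r_j\le C$. Hence $|\mathsf L^{-1}(k,j)|\le Ct^{(k-j)/2}$ for $k>j$, and
\begin{equation}\label{eq:LU}
\|\mathsf L^{-1}\|\le C,\qquad\det\mathsf L=1.
\end{equation}

Set $S_I=\log|P_I|$ and $S_n=S_{[1,n]}$. For adjacent intervals $I=[a,b]$ and $I'=[b+1,b']$,
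\[
P_{I\cup I'}=P_IP_{I'}\,\frac{r'-t/r}{r'},\qquad r=\frac{P_I}{P_{[a,b-1]}},\quad r'=\frac{P_{I'}}{P_{[b+2,b']}}.
\]
Both $r$ and $r'$ obey the bounds in \eqref{eq:imr}, so $\im(r'-t/r)\ge\im z$. Therefore
\begin{equation}\label{eq:add}
S_{I\cup I'}=S_I+S_{I'}+O(1),
\end{equation}
with a deterministic bound on the error. By \eqref{eq:PiP}, also $S_I=\log\|\Pi_Ie_1\|+O(1)$.

We record two consequences. First, by \eqref{eq:mart} there is a martingale $\gM$ with bounded increments and $\gM_0=0$ such that
\begin{equation}\label{eq:SM}
S_k=k\ell(z)+\gM_k+O(1),\qquad0\le k\le N.
\end{equation}
Second, \eqref{eq:add} and Fekete's lemma give $\E e^{sS_n}=e^{n\Lambda_z(s)+O(|s|)}$. Conditioning at a stopping time $\tau\le n$, and using this formula for the remaining $n-\tau$ steps, we get
\begin{equation}\label{eq:wald}
\E\,e^{sS_\tau-\tau\Lambda_z(s)}=e^{O(|s|)}.
\end{equation}

\subsection{Location of eigenvalues}
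As in \cite{BPZ,VZ}, we compare the log-determinant with a truncated sum over the singular values of $A$. Let $F(h)=\sum_j\max\{\log s_j(A),-h\}$.

\begin{lemma}\label{lem:F}
Let $h=\beta\log N$ with $\beta>0$ fixed. Then
\[
\E|F(h)-N\ell_+(z)|\le CN/h,\qquad\E\big|\{j:s_j(A)\le e^{-h}\}\big|\le CN/h^2.
\]
\end{lemma}

\begin{proof}
\textbf{Step I (Lower bound).} Clearly $F(h)\ge S_N$. Deleting the first column and the last row of $A$ leaves a triangular matrix with unit diagonal. So the product of the $N-1$ largest singular values is at least one, and $F(h)\ge-h$. Thus $F(h)\ge(S_N)_+-h$. By \eqref{eq:SM}, $\E|S_N-N\ell(z)|\le C\sqrt N$.

\smallskip\noindent\textbf{Step II (Upper bound).} By \eqref{eq:LU} and the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
e^{2F(h)}\le\det(\mathsf U\mathsf U^*+Ce^{-2h})=\sum_{m=0}^N(Ce^{-2h})^m\sum_{|I|=|I'|=m}|\det\mathsf U[I^c;I'^c]|^2.
\end{equation}
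The bipartite graph of the nonzero entries of $\mathsf U$ is a path. Deleting $m$ rows and $m$ columns leaves at most $2m+1$ paths. Each has at most one perfect matching, which uses only diagonal or only superdiagonal entries. So a nonzero minor in \eqref{eq:CB} is, up to sign, the product of the $r_k$ over at most $2m+1$ disjoint intervals (cf.~\cite[Lemma 2.3]{FPZ}).

Consider the successive times in $[N]$ at which $\gM$ has moved by at least $h/32$ since the previous such time, starting from time $0$. Let $Z$ be their number. Orthogonality of martingale increments gives $\E Z\le CN/h^2$. Over an interval containing $j$ of these times, $\gM$ changes by at most $(j+1)h/16$. By \eqref{eq:SM}, the logarithm of the modulus of each minor is at most
\[
N\ell_+(z)+Zh/16+(2m+1)h/8.
\]
Insert this in \eqref{eq:CB}, and use $\sum_m\binom Nm^2e^{-mh}\le(1+e^{-h/2})^{2N}$. The result is
\[
F(h)\le N\ell_+(z)+(Z+1)h+Ne^{-h/2}.
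\]

The two steps prove the first claim. The second follows from it, since each singular value below $e^{-h}$ contributes $h/2$ to $F(h/2)-F(h)$, and all other contributions are nonnegative.
\end{proof}

For the rest of the article we set $\beta=(\gamma-1/2)/2$ and $h=\beta\log N$. On the event $\Omega=\{\|E_N\|\le C\sqrt N\}$ we have $\delta\|E_N\|\le Ce^{-2h}$.

\begin{proof}[Proof of Theorem \ref{thm:ev}]
We use \cite[Theorem 2.1]{TV}: if $A'$ is deterministic with $\|A'\|\le N^C$, then $\P(s_{\min}(A'+E_N)\le N^{-C'})\le C'/N$, where $C'$ depends only on $C$ and the law of the noise. So there is an event $\Omega_z\subset\Omega$, of probability $1-O(1/N)$, on which $s_{\min}(A+\delta E_N)\ge N^{-C}$.

Work on $\Omega_z$. If $s_j(A)>e^{-h}$, Weyl's inequality gives $\log s_j(A+\delta E_N)=\log s_j(A)+O(e^{-h})$. For every other $j$ we have $|\log s_j(A+\delta E_N)+h|\le C\log N$. Hence, by Lemma \ref{lem:F}, the function $\mathcal L_N(z)=\frac1N\log|\det(A+\delta E_N)|$ satisfies
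\[
\E\big[|\mathcal L_N(z)-\ell_+(z)|;\,\Omega_z\big]\le C/\log N.
\]
On $\Omega$ the eigenvalues are bounded, so $\mathcal L_N$ is bounded in $L^2_{\rm loc}(\C)$ by deterministic constants. We treat $\Omega\setminus\Omega_z$ with the Cauchy--Schwarz inequality. For $g$ supported in a fixed compact subset of $\C\setminus\R$, this gives
\begin{equation}\label{eq:L1}
\E\Big[\int|g|\,|\mathcal L_N-\ell_+|\,d^2z;\,\Omega\Big]\le\frac{C\|g\|_{L^1}}{\log N}+\frac{C\|g\|_{L^\infty}}{\sqrt N}.
\end{equation}
The $L^2$ bound also controls a thin strip around $\R$. So $\mathcal L_N\to\ell_+$ in $L^1_{\rm loc}(\C)$, in probability. Since $\mu_N=\frac1{2\pi}\Delta\mathcal L_N$, part (i) follows.

For (ii), take a nonnegative $\varphi\in C_c^\infty(\C\setminus\R)$ equal to one on $\cK$, and put
\[
\psi=\big(\ell^2+(\log N)^{-2}\big)^{1/2},\qquad g=\Delta(\varphi\psi).
\]
The function $\ell$ is harmonic off $\R$. So on the support of $\varphi$, both $\psi$ and its gradient are bounded, and $0\le\Delta\psi\le C\log N$. Moreover $\int\varphi\Delta\psi=\int\psi\Delta\varphi=O(1)$. Thus $\|g\|_{L^1}\le C$ and $\|g\|_{L^\infty}\le C\log N$.

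Off the real line $\nu$ is supported on $\{\ell=0\}$, so $\int\varphi\psi\,d\nu\le C/\log N$. By \eqref{eq:L1}, $\E[\int\varphi\psi\,d\mu_N;\,\Omega]\le C/\log N$. Since $\varphi\psi\ge|\ell|$ on $\cK$, Markov's inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Both $\cW_{\rm ext}$ and $\cW_{\rm loc}$ are relatively open in $\Sigma$, so each has positive $\nu_0$-measure exactly when it is nonempty. As $\Sigma$ is connected, the closure of $\cW$ contains a zero of $\ell$, and $\kappa$ vanishes there. On $\cW$ itself $\kappa>0$. This proves (i).

For (ii), choose $r$ so small that $\ell>0$ and the strict inequality for $\kappa$ hold on the whole rectangle. On $\{\ell>0\}$ we have $\nu=\nu_0$, and $\nu_0$ has no atoms because $\ell$ is finite. The eigenvalue count now follows from Theorem \ref{thm:ev}(i). The claims on eigenvectors follow from Theorems \ref{thm:dim} and \ref{thm:loc}.
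\end{proof}

\subsection{Eigenvectors on the bubble}
Assume now that $|\ell(z)|\le K/\log N$, and put $L=\lfloor h^2\rfloor$. For large $N$ the point $z$ lies in the neighborhood of the bubble given by Lemma \ref{lem:transfer}(ii). Hence there are constants $K_1\ge1$ and $n_0$ such that
\begin{equation}\label{eq:sn}
\Lambda_z(\pm\theta_n)\ge1/n,\qquad\Lambda_z(\pm2\theta_n)\le C/n,\qquad\text{where }\theta_n=K_1/\sqrt n,\ \ n_0\le n\le L.
\end{equation}

\begin{lemma}\label{lem:walk}
Fix $a\ge1$, and let $Y=S$ or $Y=-S$. Let $T$ be the first $d\ge1$ with $Y_d\ge a+\log d$. With probability at least $1-C(a)/h$, we have $T\le L$ and $Y_d>-h$ for all $d\le T$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $a$. Let $n_0\le n\le L$ and $\tau=\min\{T,n\}$. The increments of $Y$ are bounded, so $Y_\tau\le C+\log n$. By \eqref{eq:wald} and \eqref{eq:sn},
\[
e^{-C\theta_n}\le\E e^{\theta_nY_\tau-\tau/n}\le e^{\theta_n(C+\log n)}\big(1-(1-e^{-1})\P(T\ge n)\big).
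\]
Thus $\P(T\ge n)\le Cn^{-1/2}\log n$, and so $\E\log\min\{T,L\}\le C$.

Next let $\tau$ be the minimum of $T$, $L$ and the first time at which $Y_d\le-h$. We must bound $\P(\tau<T)$. On this event either $Y_\tau\le-h$ or $\tau=L$, and in both cases $\theta_LY_\tau-\tau/L\le-1/2$. On its complement $e^{\theta_LY_\tau}\le1+C\theta_L(1+\log\tau)$. By \eqref{eq:wald} again,
\[
1-C\theta_L\le1-(1-e^{-1/2})\P(\tau<T)+C\theta_L\big(1+\E\log\min\{T,L\}\big).
\]
Hence $\P(\tau<T)\le C\theta_L\le C/h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bubble}]
Let $z$ belong to a net of $\{z\in\cK:|\ell(z)|\le K/\log N\}$, and let $v$ be a unit vector satisfying \eqref{eq:net}. Fix $\vep>0$ with $2\vep^2<\min\{\mu,1-\mu\}$.

\smallskip\noindent\textbf{Step I (Upper bound).}
For $L<k\le N-L$ consider the two walks
\[
d\mapsto S_{[k,k+d-1]}\qquad\text{and}\qquad d\mapsto-S_{[k-d,k-1]},\qquad d\le L.
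\]
They are independent. Since $P_I$ is unchanged when the potential on $I$ is reversed, they have the laws of $S$ and $-S$. Call $k$ \emph{dominated} if the event of Lemma \ref{lem:walk} occurs for at least one of them. Let $\cJ$ be the set of all other sites of $[N]$; it depends only on $z$ and the potential. A site with $L<k\le N-L$ belongs to $\cJ$ with probability at most $C(a)^2/h^2$. By \eqref{eq:chernoff}, w.o.p.
\begin{equation}\label{eq:J}
|\cJ|\le C'(a)N/(\log N)^2.
\end{equation}

Let $f=\mathsf Uv$. On $\Omega$ we have $\|f\|\le C\|Av\|\le Ce^{-2h}$, by \eqref{eq:LU}. The equation $f=\mathsf Uv$ reads
\[
\frac{v_{j+1}}{P_j}=\frac{v_j}{P_{j-1}}-\frac{f_j}{P_j}.
\]
Let $k$ be dominated. Let $d\le L$ be the time $T$ of the corresponding walk, and let $\pm$ be its direction. Summing the last identity between $k$ and $k\pm d$, and using \eqref{eq:add}, gives
\[
|v_k|\le Ce^{-a}d^{-1}|v_{k\pm d}|+Ce^h\sum_{|j-k|\le L}|f_j|,
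\]
with $C$ independent of $a$. Square and sum over $k$, bounding the first term by its sum over all $d$ and both signs. Since $\sum_dd^{-2}<\infty$, we get
\[
\|v_{[N]\setminus\cJ}\|\le Ce^{-a}+CLe^{-h}\le\vep
\]
for a large constant $a$. With \eqref{eq:J} this proves the upper bound on $|\supp_\mu(v)|$.

\smallskip\noindent\textbf{Step II (Lower bound).}
Let $h'=(\gamma+1)\log N$ and $\theta=\theta_L$, so that $\theta h'=O(1)$. Let $I$ be an interval of length $C_3L$, with $C_3$ a large integer. By \eqref{eq:sn},
\[
\E e^{\pm\theta S_I}\ge2e^{\theta h'},\qquad\E e^{\pm2\theta S_I}\le C.
\]
The Paley--Zygmund inequality gives $\P(\pm S_I\ge h')\ge c$. If $I'$ is the next interval of the same length, then $S_I\ge h'$ and $S_{I'}\le-h'$ with probability at least $c^2$. In that case $I\cup I'$ is a trap of depth $h'-O(1)$, by \eqref{eq:add}.

So w.o.p.~there are $n=\lfloor cN/(\log N)^2\rfloor$ disjoint traps of length $O((\log N)^2)$. By \eqref{eq:quasi} they support unit vectors with $\|Au_i\|_1\le C\delta/N$. Proposition \ref{prop:spread}, with $m$ a large multiple of $(\log N)^2$, gives $\|v\|_\infty^2\le C(\log N)^4/N$.

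Finally, apply the same proposition with $m=\vep^2n/C_1$ to every subset of $\cJ$ of size at most $\alpha n$. By \eqref{eq:J} there are at most $(C/\alpha)^{\alpha n}$ such subsets. If $\alpha>0$ is a small enough constant, this number is at most $e^{m/(2C_1)}$, and $\alpha n\le m/C_1$. Hence w.o.p.~the restriction of $v$ to each of these subsets has norm at most $\vep$. Together with Step I, this shows that $\|v_I\|^2\le2\vep^2<\mu$ for every $I\subset[N]$ with $|I|\le\alpha n$. Thus $|\supp_\mu(v)|>\alpha n$.
\end{proof}

\end{document}
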